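\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}

\title{\textbf{An Honest Band for the Whole Credibility Path\\ in Gaussian Difference-in-Differences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{ac} estimate the treatment effect for the cohorts whose estimated pre-trends fall below a threshold. Their carved interval is valid at one threshold fixed in advance and has infinite expected length. In their Gaussian model with known covariance, we construct a band of bounded width that covers the selected aggregate at all thresholds at once. The guarantee is unconditional, holds in finite samples, and allows any number of pre-periods and any correlation between cohorts. Take $K$ comparably weighted cohorts with bounded variances and bounded dependence. Wherever a fixed share of them is retained, the width is of order at most $(\log K)^{1/4}(\log\log K)^{1/2}/\sqrt K$. In a benchmark design of independent cohorts with a common covariance and correlated pre- and post-period errors, we prove that this order is optimal and determine the exact asymptotic constant, which a second band attains. In that design the carved interval need not shrink at all. We also give valid intervals, without sample splitting, for the estimated continuous credibility weights that Arora and Chand leave open.
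\end{abstract}

\noindent\textbf{Keywords.} Difference-in-differences, Staggered adoption, Parallel trends, Post-selection inference, Confidence bands.

\noindent\textbf{JEL classification.} C12, C14, C23.

\section{Introduction}

Parallel trends is often more plausible for some adoption cohorts than for others. \citet{ac} therefore propose to keep the cohorts whose largest estimated pre-trend is at most a threshold $c$, and to report their average effect, the credible-subpopulation local average treatment effect on the treated (LATT). Pre- and post-period estimation errors are correlated, so the screen biases the estimate \citep{roth}. Their main theorem corrects for this with the polyhedral method of \citet{lee}. With Gaussian estimates and known covariance, the resulting carved interval has exact coverage given the selected set, and hence on average over selections.

That theorem has three limitations. It covers one threshold chosen in advance, although its authors advise tracing the estimate over all thresholds. It does not cover their continuous credibility weights, or a single interval reported after a data-driven choice between the LATT and the ATT, both of which they leave open. And the interval is long. Its expected length is infinite \citep{kl21}, and we show that even its typical length can fail to fall as cohorts are added.

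We address all three by using the polyhedral decomposition differently. We apply it to each cohort separately and use the truncation limits to estimate that cohort's selection bias. The errors of these estimates average out across cohorts. The screen, the estimand and the model are unchanged.

The paper makes three contributions. First, Theorem~\ref{thm:band} gives an explicit band with finite-sample coverage over all thresholds, for every known covariance matrix. In balanced designs with $K$ cohorts, its width is $O((\log K)^{1/4}(\log\log K)^{1/2}/\sqrt K)$ at thresholds that retain a fixed share of them, with no factor for the number of pre-periods. Second, Theorem~\ref{thm:soft} covers the continuous weights with any data-driven cutoff. In balanced designs its width is $O(K^{-1/2})$ when the weights keep a fixed share of their total and the cutoff is not small relative to the pre-trend standard errors. Third, Theorem~\ref{thm:sharp} finds the smallest possible width of a band, including the constant, for independent cohorts with a common covariance and correlated pre- and post-period errors.

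Our guarantee is coverage of at least $1-\alpha$ on average over selections. We give up coverage conditional on the selected set, and Proposition~\ref{prop:cond} shows that in the benchmark design every interval that shrinks uniformly must do so. We do not treat estimated covariance or non-Gaussian errors. The finite-sample constants are conservative, so the gain in width concerns designs with many cohorts or groups.

Existing methods for selection follow other routes. \citet{hn} obtain conditional coverage with estimated covariance after choosing controls from a fixed finite menu. Simultaneous intervals over all subsets \citep{berk} cover the whole path, but neither they nor the hybrid intervals built on them \citep{akm} escape the lower bound of Section~\ref{sec:cost}. Randomization can yield short conditional intervals \citep{tt,kl24}, at the cost of screening on noisier pre-trends and so changing the subpopulation. \citet{arora} treats continuous weights in a Bayesian model, with coverage that holds on average over the prior or as the pre-period grows long.

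The closest work in method is \citet{assure}. For independent scalar normal estimates, they combine the identity of \citet{stein} with the sinc kernel to estimate the welfare of a threshold rule. They show that the mean squared error $\sqrt{\log K}/K$ is minimax for a fixed rule, a rate that also governs normal mixture densities \citep{kim}, and they obtain regret bounds that are optimal up to logarithms. The sinc correction and the factor $(\log K)^{1/4}$ come from that work. We add the cohortwise reduction for a multivariate screen, finite-sample simultaneous coverage under dependence, and the exact width of an optimal band. An iterated logarithm of the same kind appears in sup-norm estimation of analytic functions \citep{glt}.

Section~\ref{sec:setup} defines the path and its estimator. Section~\ref{sec:honest} proves coverage, Section~\ref{sec:cost} treats optimal width, and Section~\ref{sec:conc} concludes.

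\section{The credibility path}\label{sec:setup}

\subsection{Setup}

There are $K\ge3$ treated cohorts with fixed weights $w_g>0$. Their event-study coefficients are $\beta=\tau+\delta$, where $\tau$ holds the causal effects and $\delta$ the differential trends. A nonzero linear functional $a(\cdot)$ aggregates a cohort's post-period coefficients.

\begin{assumption}[Gaussian model]\label{ass:main}
$\hat\beta\sim\mathcal N(\beta,\Sigma)$, where $\beta$ is unrestricted and $\Sigma$ is known and positive definite. The screen uses $X_g=\hat\beta_{g,\pre}+\omega_g$, where $\omega\sim\mathcal N(0,\gamma\Sigma_{\pre})$ is independent of $\hat\beta$ and $\gamma\ge0$.
\end{assumption}

This is the model of Theorem~1 of \citet{ac}. The leading case is $\gamma=0$. Write
\[
Y_g=a(\hat\beta_{g,\post}),\quad \theta_g=\E Y_g,\quad \sigma_g^2=\Var Y_g,\quad
Z_g=\frac{Y_g-\theta_g}{\sigma_g},\quad \mu_g=\E X_g,\quad \kappa_g=\operatorname{Cov}(X_g,Z_g).
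\]
Let $V_g=(X_g,Y_g)$. We measure dependence between cohorts by the smallest $\lambda$ such that
\[
\Var(V_1,\dots,V_K)\preceq\lambda\operatorname{diag}(\Var V_1,\dots,\Var V_K).
\]
This known number lies in $[1,K]$ and equals one under independence. Put
\[
u_g=w_g\sigma_g,\qquad s^2=\lambda\sum_gu_g^2,\qquad r=\lambda\max_gu_g .
\]
A sequence of designs is \emph{balanced} if $\lambda$, $\max_g\sigma_g$ and $\max_gw_g/\min_gw_g$ stay bounded.

\begin{remark}[Shared controls]
Suppose the error in $V_g$ is an independent cohort part plus a control part whose variance is at most $\eta_g\Var V_g$. The Cauchy--Schwarz inequality gives $\lambda\le1+\sum_g\eta_g$. With $\gamma=0$, never-treated controls and independent units of common covariance, $\lambda$ is therefore at most one plus the ratio of treated to control units.
\end{remark}

\subsection{Estimand}

Let $m_g=\|X_g\|_\infty$. The screen retains $\hat S(c)=\{g:m_g\le c\}$, of total weight $W(c)=\sum_{g\in\hat S(c)}w_g$.

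\begin{definition}[Credibility path]
For $c\in(0,\infty]$ with $W(c)>0$, let $\theta(c)=W(c)^{-1}\sum_{g\in\hat S(c)}w_g\theta_g$.
\end{definition}

Thus $\theta(c)$ is the causal LATT plus the residual violation $W(c)^{-1}\sum_{g\in\hat S(c)}w_g\,a(\delta_{g,\post})$. The value $c=\infty$ corresponds to the ATT. A band is a family of intervals $\mathcal C(c)$, and it \emph{covers} if $\theta(c)\in\mathcal C(c)$ for every $c$ in its range with $W(c)>0$.

\subsection{Estimation}

Let $\varphi$ be the standard normal density, and set
\[
T=\sqrt{\log K},\qquad k(t)=\frac{\sin Tt}{\pi t},\qquad
I_g(c)=\{t\in\R:\|X_g+\kappa_gt\|_\infty\le c\}.
\]
The set $I_g(c)$ is empty, the whole line, or a compact interval $[L_g(c),U_g(c)]$ found by solving linear inequalities. In the last case put $D_g(c)=k(U_g(c))-k(L_g(c))$, and otherwise put $D_g(c)=0$. The estimator is
\begin{equation}\label{eq:est}
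\tilde\theta(c)=\frac1{W(c)}\sum_{g=1}^Kw_g\big[Y_g\one\{m_g\le c\}+\sigma_gD_g(c)\big].
\end{equation}
Dropped cohorts also enter the correction, since they help to show how much probability lies near the edge of the screen.

\section{Honest inference}\label{sec:honest}

We need one lemma about a single cohort and one about sums of cohorts. Say that a process $\zeta_g(c)$, a function of $V_g$, has a \emph{clock of size $A$} if there is a nonnegative nondecreasing process $\Psi_g(c)$, also a function of $V_g$, with
\[
(\zeta_g(c)-\zeta_g(c'))^2\le|\Psi_g(c)-\Psi_g(c')|\quad\text{and}\quad \E\Psi_g(c)\le A
\qquad\text{for all }c,c'.
\]

\begin{lemma}[Cohortwise correction]\label{lem:one}
Maintain Assumption~\ref{ass:main}. Let $\bar Z_g$ be $Z_g$ clipped to $[-z,z]$ for some $z\ge T$, and let $\zeta_g(c)=\bar Z_g\one\{m_g\le c\}+D_g(c)$. Then
\[
|\E\zeta_g(c)|\le1.2/\sqrt K,\qquad \E\zeta_g(c)^2\le3T,\qquad|\zeta_g(c)|\le z+2T/\pi,
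\]
and $\zeta_g$ has a clock of size $5T^2$.
\end{lemma}

\begin{proof}
The Fourier transform of $k$ is the indicator of $[-T,T]$. Hence $\|k\|_\infty=\|k\|_2^2=T/\pi$ and $\|k'\|_2^2=T^3/(3\pi)$, and for every $x$,
\begin{equation}\label{eq:sinc}
|\E k(x-Z_g)-\varphi(x)|\le\frac1\pi\int_T^\infty e^{-t^2/2}\,dt\le\varphi(T)\le\frac{0.4}{\sqrt K}.
\end{equation}
The bound on $|\zeta_g|$ follows at once.

Condition on $R_g=X_g-\kappa_gZ_g$, which is independent of $Z_g$. The set $Z_g+I_g(c)=\{t:\|R_g+\kappa_gt\|_\infty\le c\}$ is then fixed, and $g$ is retained exactly when $Z_g$ lies in it. If it is empty or the whole line, $Z_g\one\{m_g\le c\}$ has conditional mean zero and $D_g(c)=0$. If it is $[\mathcal V^-,\mathcal V^+]$, then
\[
\E[Z_g\one\{m_g\le c\}\mid R_g]=\varphi(\mathcal V^-)-\varphi(\mathcal V^+),\qquad
D_g(c)=k(\mathcal V^+-Z_g)-k(\mathcal V^--Z_g).
\]
By \eqref{eq:sinc} the two conditional means cancel up to $2\varphi(T)$. Clipping changes the mean by at most $\E(Z_g-z)_+\le\varphi(T)$. This proves the first bound. Also $\E D_g(c)^2\le4\varphi(0)\|k\|_2^2\le0.51\,T$, so $\E\zeta_g(c)^2\le(1+\sqrt{0.51\,T})^2\le3T$, because $T\ge1$.

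For the clock, use $(x-y)^2\le2\big|x|x|-y|y|\big|$ to obtain
\begin{equation}\label{eq:clock}
(k(t)-k(t'))^2\le4\int_t^{t'}|kk'|\quad(t\le t'),\qquad
\int_\R|kk'|\le\|k\|_2\|k'\|_2=\frac{T^2}{\sqrt3\,\pi}.
\end{equation}
The sets $I_g(c)$ increase with $c$ and $k$ vanishes at infinity. So in all cases $(D_g(c)-D_g(c'))^2\le8\int_{I_g(c')\setminus I_g(c)}|kk'|$ for $c<c'$. Therefore $\Psi_g(c)=2Z_g^2\one\{m_g\le c\}+16\int_{I_g(c)}|kk'|$ is a clock, and $\E\Psi_g(c)\le2+3T^2\le5T^2$.
\end{proof}

\begin{lemma}[Maximal inequality]\label{lem:max}
Maintain Assumption~\ref{ass:main} and let $c$ range over an interval. Suppose each $\zeta_g(c)$ is a function of $V_g$, is bounded in absolute value by $B$, and has a clock of size $A$. Suppose also that $\sum_gu_g^2\E\zeta_g(c)^2\le v\sum_gu_g^2$ for all $c$. Fix an integer $n\ge1$ and $\alpha'\in(0,1)$, and put $y=\log(8n/\alpha')$. With probability at least $1-\alpha'$, for all $c$,
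\[
\Big|\sum_gu_g\big(\zeta_g(c)-\E\zeta_g(c)\big)\Big|
\le s\Big(\sqrt{2vy}+5\sqrt{Ay/n}\Big)+3rB(y+\log K)^2 .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{theorem}[Uniformly valid band]\label{thm:band}
Maintain Assumption~\ref{ass:main} and fix $\alpha\in(0,1)$. Put
\[
y_K=\log\frac{2048\log K}{\alpha},\qquad
H=4s\,(\log K)^{1/4}\sqrt{y_K}+7r\,(y_K+\log K)^{5/2}.
\]
For every $\beta$,
\[
\Pr\Big(|\tilde\theta(c)-\theta(c)|\le H/W(c)\ \text{ for all }c\in(0,\infty]\text{ with }W(c)>0\Big)\ge1-\alpha .
\]
In balanced designs, at every threshold that retains at least a fixed share of $\sum_gw_g$, the half-width is $O\big((\log K)^{1/4}(\log\log K)^{1/2}/\sqrt K\big)$.
\end{theorem}

\begin{proof}
Take $z=\sqrt{2\log(2K/\alpha)}$ in Lemma~\ref{lem:one}. With probability at least $1-Ke^{-z^2/2}=1-\alpha/2$, no $Z_g$ is clipped, and then $W(c)(\tilde\theta(c)-\theta(c))=\sum_gu_g\zeta_g(c)$ for all $c$. The mean of this sum is at most $1.2K^{-1/2}\sum_gu_g\le1.2s$ in absolute value.

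Since $z\ge\sqrt2\,T$, we have $|\zeta_g|\le1.5z$. Apply Lemma~\ref{lem:max} with $v=3T$, $A=5T^2$, $B=1.5z$, $n=\lceil125T^2\rceil$ and $\alpha'=\alpha/2$. Then $y\le y_K$ and $5\sqrt{A/n}\le1$. With total probability at least $1-\alpha$, for all $c$,
\[
W(c)|\tilde\theta(c)-\theta(c)|\le s\big(1.2+\sqrt{6Ty_K}+\sqrt{y_K}\big)+4.5\,rz(y_K+\log K)^2 .
\]
This is at most $H$, because $T\ge1$, $y_K\ge7$ and $z^2\le2(y_K+\log K)$. In a balanced design, normalize the weights to average one. Then $s=O(\sqrt K)$ and $r=O(1)$, which gives the stated order.
\end{proof}

The half-width never exceeds $H/\min_gw_g$, so its expectation is finite. The proof uses only that the sets $I_g(c)$ are nested intervals. It therefore also covers screens based on any other norm of $X_g$, such as a Wald statistic.

\begin{corollary}[Data-driven thresholds and the causal target]\label{cor:causal}
On the event of Theorem~\ref{thm:band} the following holds for every $\hat c\in(0,\infty]$ with $W(\hat c)>0$, however chosen, and every $M\ge0$. If the residual violation at $\hat c$ is at most $M$ in absolute value, then $\tilde\theta(\hat c)\pm(H/W(\hat c)+M)$ contains the causal LATT of $\hat S(\hat c)$.
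\end{corollary}

\begin{proof}
The causal LATT is within $M$ of $\theta(\hat c)$.
\end{proof}

A rule that switches between the LATT and the ATT is a choice of $\hat c\in\{c,\infty\}$. If it reports the corresponding interval of Corollary~\ref{cor:causal}, that single interval is valid.

We turn to continuous weights. The feasible weights in Appendix~A of \citet{ac} are proportional to $w_g(1-m_g/c)_+$, with $w_g=\sigma_g^{-2}$ and a cutoff $c$ computed from all the pre-trends. For such weights Stein's identity removes the bias exactly. Let $\dot m_g=\operatorname{sign}(X_{ge})\,\kappa_{ge}$, where $e$ is the almost surely unique coordinate attaining $m_g$, and let $\bar\kappa=\max_g\|\kappa_g\|_\infty$. Define $w_g^\circ(c)=w_g(1-m_g/c)_+$, $W^\circ(c)=\sum_gw_g^\circ(c)$, and
\[
\theta^\circ(c)=\frac{\sum_gw^\circ_g(c)\theta_g}{W^\circ(c)},\qquad
\tilde\theta^\circ(c)=\frac{\sum_gw^\circ_g(c)Y_g+c^{-1}\sum_gu_g\dot m_g\one\{m_g\le c\}}{W^\circ(c)} .
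\]

\begin{theorem}[Continuous credibility weights]\label{thm:soft}
Maintain Assumption~\ref{ass:main}. Put $y_0=\log(800/\alpha)$ and $H_0=3s\sqrt{y_0}+5r(y_0+\log K)^{5/2}$. For every $\beta$, with probability at least $1-\alpha$,
\[
|\tilde\theta^\circ(c)-\theta^\circ(c)|\le\Big(1+\frac{\bar\kappa}c\Big)\frac{H_0}{W^\circ(c)}
\qquad\text{for all }c\in(0,\infty)\text{ with }W^\circ(c)>0 .
\]
In balanced designs the right side is $O(K^{-1/2})$ wherever $\bar\kappa/c$ is bounded and $W^\circ(c)$ is at least a fixed share of $\sum_gw_g$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The number $\bar\kappa$ is at most the largest standard deviation of a screened coefficient. Widening by $M$ again gives an interval for the causal target.

\section{What honesty costs}\label{sec:cost}

We study the best possible width in the following design.

\begin{assumption}[Benchmark design]\label{ass:bench}
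Assumption~\ref{ass:main} holds with $\gamma=0$ and $w_g=1$. The vectors $(\hat\beta_{g,\pre},\hat\beta_{g,\post})$ are independent across cohorts, with $p$ pre-periods and a common covariance matrix that is fixed as $K\to\infty$. Writing $\Omega=\Var X_g$, $\sigma=\sigma_g$ and $\kappa=\kappa_g$, we have $\kappa\ne0$.
\end{assumption}

We first explain why conditional coverage has to go. Let $\hat\theta_S$ and $\theta_S$ be the averages of $Y_g$ and $\theta_g$ over $S$, and let $|\mathcal C|$ denote length.

\begin{proposition}[Conditional intervals do not shrink]\label{prop:cond}
Maintain Assumption~\ref{ass:bench} and fix $c,\varrho,\varepsilon\in(0,\infty)$. There are $b>0$ and $n_0$, not depending on $K$, with the following property. If $|S|\ge n_0$ and an interval $\mathcal C$ satisfies
\begin{equation}\label{eq:cond}
\Pr\nolimits_\beta\big(\theta_S\notin\mathcal C,\ |\hat\theta_S-\theta_S|\le\varrho\ \big|\ \hat S(c)=S\big)\le\alpha\qquad\text{for all }\beta,
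\end{equation}
then $\Pr_{\beta=0}\big(|\mathcal C|\ge b\mid\hat S(c)=S\big)\ge1-2\alpha-\varepsilon$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Every conditionally valid interval satisfies \eqref{eq:cond}, including the carved one. The simultaneous interval over all subsets has half-width at least $\sigma/3$ for large $K$, because
\[
\max_S|S|^{-1/2}\Big|\sum_{g\in S}Z_g\Big|\ge K^{-1/2}\sum_g(Z_g)_+=(\varphi(0)+o_P(1))\sqrt K .
\]
A hybrid interval built on it is valid given the selection and the event that the simultaneous interval covers, so it satisfies \eqref{eq:cond} with $\varrho=\sigma/3$. At $\beta=0$ and $\alpha<1/2$, none of the three has length tending to zero in probability. The band of Theorem~\ref{thm:band} does, at every fixed $c$. A related square-root inflation of polyhedral intervals is found in \citet{poisson}.

We now identify the optimal band. Let $d_e=\Omega_{ee}^{1/2}$ and let $\rho_e=\kappa_e/d_e$, the correlation between $X_{ge}$ and $Y_g$. The box $[-c,c]^p$ has faces $\{x_e=\iota c\}$ for $e\le p$ and $\iota=\pm1$. Write $F_{e,\iota,c}(f)$ for the integral of a function $f$ over such a face, or its value there if $p=1$. Define
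\[
P_c(f)=\int_{[-c,c]^p}f,\qquad Q_c(f)=\sum_{e,\iota}\rho_e^2\,d_e\,F_{e,\iota,c}(f).
\]
Let $f_g$ be the density of $X_g$ and let $f_\beta=K^{-1}\sum_gf_g$. Then $P_c(f_\beta)$ is the expected retained share, and $Q_c(f_\beta)$ measures the density of cohorts on the edge of the screen. The optimal half-width is
\[
h^\ast(c,\beta)=\frac{\sigma\sqrt{Q_c(f_\beta)/\pi}}{P_c(f_\beta)}\cdot\frac{(\log K)^{1/4}(\log\log K)^{1/2}}{\sqrt K}.
\]
To attain it we correct one face at a time. With $\Omega_{\cdot e}$ the $e$th column of $\Omega$, put
\[
D_g^\ast(c)=\sum_{e,\iota}\iota\rho_e\,k\Big(\frac{X_{ge}-\iota c}{d_e}\Big)
\one\Big\{\Big\|X_g-\Omega_{\cdot e}\frac{X_{ge}-\iota c}{d_e^2}\Big\|_\infty\le c\Big\},
\]
and for $\varepsilon_K>0$ define
\[
\mathcal C^\ast(c)=\frac{\sum_{g\in\hat S(c)}Y_g+\sigma\sum_gD_g^\ast(c)}{|\hat S(c)|}
\ \pm\ \frac{\sigma}{|\hat S(c)|}\sqrt{\Big(\sum_gD_g^\ast(c)^2+\varepsilon_KKT\Big)\log\log K}.
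\]

\begin{theorem}[Exact optimal width]\label{thm:sharp}
Maintain Assumption~\ref{ass:bench} and let $c$ range over $[\underline c,\bar c]$, where $0<\underline c<\bar c<\infty$.
\begin{enumerate}
\item[(i)] (Attainment.) If $\varepsilon_K\to0$ slowly enough, $\mathcal C^\ast$ covers with probability tending to one, uniformly in $\beta$. For each $\eta>0$,
\[
\sup_c\Big|\frac{|\mathcal C^\ast(c)|}{2h^\ast(c,\beta)}-1\Big|\to0
\]
in probability, uniformly over $\beta$ with $P_{\underline c}(f_\beta)\ge\eta$.
\item[(ii)] (Lower bound.) Let $\mathcal C_K$ be any bands with $\liminf_K\inf_\beta\Pr_\beta(\mathcal C_K\text{ covers})\ge1-\alpha$. Fix $\varepsilon\in(0,1)$ and a nonempty weakly open set $\mathcal O$ of distributions on $\R^p$. There are parameters $\beta^K$ such that, for large $K$, the empirical distribution of $\mu_1,\dots,\mu_K$ lies in $\mathcal O$ and $P_{\underline c}(f_{\beta^K})$ is bounded away from zero, and
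\[
\liminf_K\Pr\nolimits_{\beta^K}\Big(|\mathcal C_K(c)|\ge2(1-\varepsilon)h^\ast(c,\beta^K)\text{ for some }c\Big)\ge1-\alpha .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

The range of thresholds and the set $\mathcal O$ may be arbitrarily small. The constant therefore cannot be improved uniformly, even near one threshold and one distribution of pre-trends. In particular, the order in Theorem~\ref{thm:band} is optimal. The constant does not depend on $\alpha$. The limit is approached very slowly, so part~(i) serves as an efficiency benchmark and carries no finite-sample guarantee.

\section{Conclusion}\label{sec:conc}

In the Gaussian model with known covariance, a researcher can inspect the entire credibility path, choose a threshold or a cutoff for continuous weights, and still report an honest interval. In the benchmark design, covering the path inflates the usual $K^{-1/2}$ width by a factor of exact order $(\log K)^{1/4}(\log\log K)^{1/2}$. Conditioning at even one threshold can inflate it by a factor of order $\sqrt K$.

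Two questions remain. One is the extension to estimated covariance when cohorts are numerous and small. The other is a tighter finite-sample calibration. We have reported no simulations, and with a handful of cohorts the simultaneous interval over all subsets is the simpler way to cover the path.

\appendix

\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Theorem~1 of \citet{cdp} gives the following for jointly Gaussian vectors whose covariance is at most $\lambda$ times its block diagonal: $\E\prod_gG_g(V_g)\le\prod_g(\E G_g(V_g)^\lambda)^{1/\lambda}$ for all nonnegative measurable $G_g$. Let $N_g$ be centered functions of $V_g$ with $|N_g|\le B'$ and $\sum_gu_g^2\E N_g^2\le v'\sum_gu_g^2$. The usual Bernstein bound on each factor gives, for $0<t<3/(rB')$,
\[
\log\E e^{t\sum_gu_gN_g}\le\frac1\lambda\sum_g\log\E e^{\lambda tu_gN_g}\le\frac{t^2s^2v'}{2(1-trB'/3)} .
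\]
Chernoff's method then yields
\begin{equation}\label{eq:bern}
\Pr\Big(\sum_gu_gN_g>s\sqrt{2v'x}+rB'x/3\Big)\le e^{-x}.
\end{equation}

We now chain with brackets, in the manner of \citet{oss}. Let $J=\lceil\log_4K\rceil$. For $0\le j\le J$, cut $[0,A]$ into $n4^j$ equal pieces, nested in $j$. Pull these back by the nondecreasing function $c\mapsto\sum_gu_g^2\E\Psi_g(c)/\sum_gu_g^2$. This gives nested partitions of the thresholds into intervals, which we call cells. Fix one point in each nonempty cell. On a cell $I$ of level $j$ the oscillation of $\zeta_g$ is at most
\[
O_g(I)=\min\Big\{2B,\ \big(\sup\nolimits_I\Psi_g-\inf\nolimits_I\Psi_g\big)^{1/2}\Big\}.
\]
Monotone convergence gives $\sum_gu_g^2\E O_g(I)^2\le A(n4^j)^{-1}\sum_gu_g^2$.

Put $x_j=y+j\log8\le(j+1)y$. Apply \eqref{eq:bern} to the centered versions of the following variables:
\begin{enumerate}
\item[(a)] $\pm\zeta_g$ at each point of level $0$, with $B'=2B$ and $x=x_0$;
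\item[(b)] plus or minus the increment of $\zeta_g$ between each point of level $j\ge1$ and the point of its parent cell, with $B'=4B$ and $x=x_j$;
\item[(c)] $O_g(I)$ for each cell of level $J$, with $B'=2B$ and $x=x_J$.
\end{enumerate}
Since $n4^je^{-x_j}=2^{-j}\alpha'/8$, the total failure probability is at most $\alpha'/2+\alpha'/8$.

Off the failure event, follow any $c$ through its cells. Between $c$ and the point of its last cell $I$, the centered sum changes by at most $\sum_gu_g(O_g(I)-\E O_g(I))+2\sum_gu_g\E O_g(I)$. By Cauchy--Schwarz and $4^J\ge K$, we have $\sum_gu_g\E O_g(I)\le s\sqrt{A/n}$. The centered sum at $c$ is therefore at most
\[
s\sqrt{2vy}+s\sqrt{\frac{Ay}n}\Bigg(\sum_{j\ge1}\frac{\sqrt{2(j+1)}}{2^j}+\frac{\sqrt{2(J+1)}}{2^J}+\frac2{\sqrt y}\Bigg)+\frac43(J+1)rBx_J
\]
in absolute value. The bracket is at most $\sqrt6+1+\sqrt2<5$, by Jensen's inequality and $y>2$. Finally, $J+1\le y+\log K$ and $x_J\le2(y+\log K)$.
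\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Given $R_g$, the function $t\mapsto(1-\|R_g+\kappa_gt\|_\infty/c)_+$ is Lipschitz. Its derivative at $Z_g$ is almost surely $-c^{-1}\dot m_g\one\{m_g\le c\}$. By Stein's identity, $Z_g(1-m_g/c)_++c^{-1}\dot m_g\one\{m_g\le c\}$ has mean zero. Let $E_1(t)$ and $E_2(t)$ be the centered versions of $\sum_gu_gZ_g\one\{m_g\le t\}$ and $\sum_gu_g\dot m_g\one\{m_g\le t\}$. Since $(1-m/c)_+=c^{-1}\int_0^c\one\{m\le t\}\,dt$,
\[
W^\circ(c)\big(\tilde\theta^\circ(c)-\theta^\circ(c)\big)=\frac1c\int_0^cE_1(t)\,dt+\frac{E_2(c)}c .
\]
Clip at $z=\sqrt{2\log(2K/\alpha)}$. As before, this costs probability $\alpha/2$ and changes the centering of $E_1$ by at most $0.4s$. The process $\bar Z_g\one\{m_g\le t\}$ has clock $Z_g^2\one\{m_g\le t\}$. If $\bar\kappa=0$ then $E_2=0$, and otherwise $\bar\kappa^{-1}\dot m_g\one\{m_g\le t\}$ has clock $\one\{m_g\le t\}$. Apply Lemma~\ref{lem:max} to each process with $v=A=1$, $B=z$, $n=25$ and $\alpha'=\alpha/4$. With total probability at least $1-\alpha$ we get $\sup|E_1|\le H_0$ and $\sup|E_2|\le\bar\kappa H_0$, because
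\[
0.4s+(\sqrt2+1)s\sqrt{y_0}+3rz(y_0+\log K)^2\le H_0 .
\]
The order statement follows as in Theorem~\ref{thm:band}.
\end{proof}

Both lower bounds use \emph{aligned} parameters, meaning $\beta_{g,\post}=\operatorname{Cov}(\hat\beta_{g,\post},X_g)\,\Omega^{-1}\mu_g$ for every $g$. For these,
\begin{equation}\label{eq:aligned}
\theta_g=\sigma\kappa'\Omega^{-1}\mu_g .
\end{equation}
The residuals $\hat\beta_{g,\post}-\operatorname{Cov}(\hat\beta_{g,\post},X_g)\Omega^{-1}X_g$ are independent of the $X_g$, and their law does not depend on the $\mu_g$. Likelihood ratios between aligned parameters therefore involve the $X_g$ alone.

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
All probabilities are conditional on $\hat S(c)=S$, which leaves the cohorts independent. Put $n=|S|$, choose $e$ with $\kappa_e\neq0$, take $b\le\varrho/2$, and let $L=bn/(\sigma|\kappa_e|)$. For $g\in S$, consider the aligned parameter with $\mu_g=L\Omega_{\cdot e}$ and all other pre-trends zero. By \eqref{eq:aligned} its target is $\theta'=b\operatorname{sign}\kappa_e$. Its likelihood ratio against $\beta=0$ is $\ell_g=e^{LX_{ge}}/\E_0e^{LX_{ge}}$.

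At $\beta=0$, the density of $X_{ge}$ on $[-c,c]$ is bounded above and below by positive constants, so $\E_0\ell_g^2\le C(1+L)$. The uniform mixture of the $n$ alternatives thus has chi-square divergence at most $C(1+L)/n\le C'(1/n+b)$ from $\Pr_0$. Choose $b$ and $n_0$ so that the total variation distance is at most $\varepsilon/2$.

Let $\mathcal E=\{|\hat\theta_S|\le\varrho/2\}$. On $\mathcal E$, both $0$ and $\theta'$ are within $\varrho$ of $\hat\theta_S$. Hence \eqref{eq:cond} gives $\Pr_0(0\notin\mathcal C,\mathcal E)\le\alpha$ and $\Pr_0(\theta'\notin\mathcal C,\mathcal E)\le\alpha+\varepsilon/2$. Under $\Pr_0$ the retained $Y_g$ are i.i.d.\ and symmetric with finite variance, so $\Pr_0(\mathcal E)\ge1-\varepsilon/2$ once $n_0$ is large. Thus $\mathcal C$ contains both $0$ and $\theta'$ with probability at least $1-2\alpha-\varepsilon$.
\end{proof}

\section{The exact optimal width}\label{app:sharp}

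Constants in this appendix may depend on the common covariance and on $[\underline c,\bar c]$. Note that $\log\log K=2\log T$. Define $\Lambda_c(f)=\sum_{e,\iota}\iota\kappa_eF_{e,\iota,c}(f)$. Since $\nabla f_g(x)=-\Omega^{-1}(x-\mu_g)f_g(x)$, the divergence theorem gives
\begin{equation}\label{eq:div}
\E\big[Z_g\one\{m_g\le c\}\big]=\E\big[\kappa'\Omega^{-1}(X_g-\mu_g)\one\{m_g\le c\}\big]=-\Lambda_c(f_g).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
All estimates are uniform in $\beta$ and $c$. We first show that
\begin{equation}\label{eq:mom}
\E D_g^\ast(c)=\Lambda_c(f_g)+O(K^{-1/2}),\qquad \E D_g^\ast(c)^2=\frac T\pi Q_c(f_g)+o(T).
\end{equation}
In the term for face $(e,\iota)$, the vector inside the indicator is independent of $X_{ge}$ and has the law of $X_g$ given $X_{ge}=\iota c$. Also
\[
\varphi\Big(\frac{\iota c-\mu_{ge}}{d_e}\Big)\Pr(m_g\le c\mid X_{ge}=\iota c)=d_eF_{e,\iota,c}(f_g).
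\]
The first claim now follows from \eqref{eq:sinc}. The squared terms give the leading part of the second, because $\pi k^2/T$ is an approximate identity and $\varphi$ is bounded and uniformly continuous. For the cross terms, note that $|k|\le|k|\one_{[-1,1]}+1/\pi$ and $\int_{-1}^1|k|=O(\log T)$. If the faces belong to different coordinates, the two arguments of $k$ have a bounded joint density, so the term is $O(\log^2T)$. If the faces are opposite, one argument is at least $\underline c/d_e$ in absolute value, so the term is $O(\log T)$. This proves \eqref{eq:mom}.

Each argument of $k$ is monotone in $c$. Each indicator equals one on an interval of values of $c$, being defined by inequalities linear in $c$. By \eqref{eq:clock} and $|k|\le T/\pi$, the process $D_g^\ast$ is $O(T)$ and has a clock of size $O(T^2)$. Its square then has a clock of size $O(T^4)$. Lemma~\ref{lem:max} with $n=1$ gives
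\begin{equation}\label{eq:lln}
\sum_gD_g^\ast(c)^2=KT\big(Q_c(f_\beta)/\pi+o_P(1)\big),\qquad|\hat S(c)|=K\big(P_c(f_\beta)+o_P(1)\big).
\end{equation}

Clip at $z=2T$, which costs probability at most $1/K$, and let $\zeta_g=\bar Z_g\one\{m_g\le c\}+D_g^\ast$. When nothing is clipped, the center of $\mathcal C^\ast(c)$ has error $\sigma\sum_g\zeta_g(c)/|\hat S(c)|$. By \eqref{eq:div} and \eqref{eq:mom}, $\sum_g\E\zeta_g=O(\sqrt K)$ and $K^{-1}\sum_g\E\zeta_g^2=TQ_c(f_\beta)/\pi+o(T)$.

Fix $\varepsilon>0$. The functions $c\mapsto Q_c(f_\beta)$ are uniformly bounded and uniformly Lipschitz. Split $[\underline c,\bar c]$ into finitely many pieces on which $Q_c(f_\beta)/\pi$ varies by at most $\varepsilon/4$. On each piece apply Lemma~\ref{lem:max} with $A=O(T^2)$, $B=O(T)$, $n=\lceil T\log T\rceil$ and $\alpha'=1/\log T$. Then $2y=(1+o(1))\log\log K$ and $Ay/n=O(T)$. So with probability tending to one,
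\[
\Big|\sum_g\zeta_g(c)\Big|^2\le KT\big(Q_c(f_\beta)/\pi+\varepsilon/2\big)\log\log K\qquad\text{for all }c .
\]
With \eqref{eq:lln}, this proves coverage for $\varepsilon_K\equiv\varepsilon$. A diagonal argument extends it to $\varepsilon_K\to0$ slowly enough.

If $P_{\underline c}(f_\beta)\ge\eta$, at least a share $\eta/2$ of the cohorts have $P_{\underline c}(f_g)\ge\eta/2$, and their $\mu_g$ lie in a fixed compact set. As $\kappa\ne0$, $Q_c(f_\beta)$ is then bounded away from zero. The width statement follows from \eqref{eq:lln}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
We hide many independent signs along the path, as \citet{kor} does for sup-norm regression, using perturbations built in the Fourier domain, as in \citet{kim}. We show that the signs cannot all be recovered, whereas a narrower band would recover them.

\emph{Step 1: perturbations.} By smoothing and mixing, $\mathcal O$ contains a distribution with a density $\nu(\mu)\ge C^{-1}(1+|\mu|)^{-p-1}$. Let $f=\nu*\varphi_\Omega$, where $\varphi_\Omega$ is the $\mathcal N(0,\Omega)$ density. Then $f$ is continuous and has a lower bound of the same form.

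Fix a small $\eta>0$. Let $j$ be a real even Schwartz function whose Fourier transform takes values in $[0,1]$, is supported in $\{\eta\le|\xi|\le1-\eta\}$, and equals one on $\{2\eta\le|\xi|\le1-2\eta\}$. Then $\|j\|_2^2\le j(0)$ and $j(0)\ge(1-4\eta)/\pi$. Let $\chi_{e,\iota}$ be real Schwartz functions on $\R^{p-1}$ with compactly supported Fourier transforms, or constants if $p=1$. Put
\[
b_c(x)=\sum_{e,\iota}\iota\rho_e\,T\,j\Big(\frac{T(x_e-\iota c)}{d_e}\Big)\chi_{e,\iota}(x_{-e}),\qquad
\mathcal I_c=\int\frac{b_c^2}f .
\]
Rapid decay gives $|b_c|/f=O(T)$.

In $\Lambda_{c'}(b_c)$ and $\int|b_cb_{c'}|/f$, a pair of faces with different coordinates contributes $O(1)$, because each factor $Tj(T\cdot)$ is integrated over its own coordinate. A pair of parallel faces at distance at least $T^{\eta-1}$ also contributes $O(1)$, by the rapid decay of $j$. Hence
\begin{equation}\label{eq:far}
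\Lambda_{c'}(b_c)=O(1),\qquad\int\frac{|b_cb_{c'}|}f=O(1)\qquad\text{if }|c-c'|\ge T^{\eta-1}.
\end{equation}
When $c=c'$, only identical faces contribute at order $T$. Rescaling $x_e$ and using dominated convergence gives, uniformly in $c$,
\[
\frac{\Lambda_c(b_c)}T\to j(0)\sum_{e,\iota}\rho_e^2d_e\int_{[-c,c]^{p-1}}\chi_{e,\iota},\qquad
\frac{\mathcal I_c}T\to\|j\|_2^2\sum_{e,\iota}\rho_e^2d_e\int\frac{\chi_{e,\iota}^2}{f_{e,\iota c}},
\]
where $f_{e,\iota c}$ is the restriction of $f$ to $\{x_e=\iota c\}$. Both limits are continuous in $c$.

The weight $1/f_{e,\iota\underline c}$ grows at most polynomially, so the admissible functions $\chi_{e,\iota}$ are dense in the corresponding weighted $L^2$ space. Choose them close to $f_{e,\iota\underline c}\one_{[-\underline c,\underline c]^{p-1}}$ in that space. At $c=\underline c$, both sums above are then as close to $Q_{\underline c}(f)>0$ as we wish. So there is $c^+\in(\underline c,\bar c]$ such that, for large $K$ and all $c\in[\underline c,c^+]$,
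\begin{equation}\label{eq:eff}
\mathcal I_c\asymp T,\qquad\frac{\Lambda_c(b_c)}{\sqrt{\mathcal I_c}}\ge\sqrt{(1-6\eta)\,TQ_c(f)/\pi}.
\end{equation}

Let $q_c$ be the real function with Fourier transform $\hat b_c(\xi)e^{\xi'\Omega\xi/2}$. Then $q_c*\varphi_\Omega=b_c$ and $\int q_c=\int b_c=0$. On the support of each term of $\hat b_c$ we have $d_e|\xi_e|\le(1-\eta)T$ and $\xi_{-e}=O(1)$, so $\xi'\Omega\xi\le(1-\eta)T^2$ for large $K$. Integrating by parts up to $p+1$ times in the inversion formula gives
\begin{equation}\label{eq:deconv}
|q_c(\mu)|\le T^{O(1)}K^{(1-\eta)/2}(1+|\mu|)^{-p-1}.
\end{equation}

\emph{Step 2: the prior.} Let $n=\lfloor(c^+-\underline c)T^{1-\eta}\rfloor$, let $c_i=\underline c+iT^{\eta-1}$ for $i\le n$, and let $t=(1-\eta)\sqrt{2\log n}$. For $\upsilon\in\{-1,1\}^n$ put
\[
\nu_\upsilon=\nu+\frac t{\sqrt K}\sum_i\upsilon_i\frac{q_{c_i}}{\sqrt{\mathcal I_{c_i}}} .
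\]
By \eqref{eq:deconv}, $\nu_\upsilon/\nu\to1$ uniformly, so $\nu_\upsilon$ is a density for large $K$. Draw $\upsilon$ uniformly, draw the $\mu_g$ independently from $\nu_\upsilon$, and let $\beta$ be aligned. Given $\upsilon$, the $X_g$ are i.i.d.\ with density
\[
f^\upsilon=f\Big(1+\frac t{\sqrt K}\sum_i\upsilon_i\psi_i\Big),\qquad\psi_i=\frac{b_{c_i}}{f\sqrt{\mathcal I_{c_i}}}.
\]
Here $f^\upsilon/f\to1$ uniformly, $|\psi_i|=O(\sqrt T)$, $\int\psi_if=0$ and $\int\psi_i^2f=1$. By \eqref{eq:far}, $\int|\psi_i\psi_l|f=O(1/T)$ for $i\ne l$. The limits below are uniform in $\upsilon$ and $i$.

\emph{Step 3: the signs cannot be recovered.} Fix $\upsilon$. Put $\tilde\psi_i=-\upsilon_i\psi_if/f^\upsilon$ and $N_i=K^{-1/2}\sum_g\tilde\psi_i(X_g)$. The $N_i$ have mean zero, variances $1+o(1)$ and covariances $O(1/T)$. As $n=o(T)$, their covariance matrix differs from the identity by $o(1)$ in operator norm. Flipping the $i$th sign changes the log likelihood by
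\[
\sum_g\log\big(1+2tK^{-1/2}\tilde\psi_i(X_g)\big)=2tN_i-2t^2(1+o_P(1)),
\]
by Taylor expansion, Chebyshev's inequality and a union bound over $i$.

For i.i.d.\ centered vectors $\Upsilon_g$ in $\R^n$ with identity covariance, \citet{bentkus} bounds the error of the normal approximation to $K^{-1/2}\sum_g\Upsilon_g$ on convex sets by $400\,n^{1/4}\E|\Upsilon_1|^3/\sqrt K$. After standardizing, that bound is here $T^{O(1)}/\sqrt K\to0$. We may therefore treat $(N_i)$ as Gaussian when bounding the distribution of its maximum. Its correlations are $o(1)$, so Slepian's comparison with an equicorrelated vector gives $\max_iN_i\ge(1-\eta/2)\sqrt{2\log n}$ with probability tending to one.

Hence, with probability tending to one, some flip strictly raises the likelihood, and maximum likelihood does not return $\upsilon$. Under the uniform prior, maximum likelihood has the largest probability of returning $\upsilon$. So every estimator of $\upsilon$ succeeds with probability tending to zero.

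\emph{Step 4: a narrower band would recover them.} By \eqref{eq:aligned},
\[
\Xi_i:=\frac{|\hat S(c_i)|\,\theta(c_i)}\sigma-\sum_{g\in\hat S(c_i)}\kappa'\Omega^{-1}X_g
=-\sum_g\kappa'\Omega^{-1}(X_g-\mu_g)\one\{m_g\le c_i\}.
\]
Given $\upsilon$, this is a sum of $K$ i.i.d.\ terms. By \eqref{eq:div} each has mean $\Lambda_{c_i}(f^\upsilon)$, and each has variance at most $\kappa'\Omega^{-1}\kappa\le1$. So $\max_i|\Xi_i-K\Lambda_{c_i}(f^\upsilon)|=O_P(\sqrt{Kn})=o_P(\sqrt{KT})$. By \eqref{eq:far}, $\sum_{l\ne i}|\Lambda_{c_i}(b_{c_l})|=O(n)=o(T)$. Therefore
\begin{equation}\label{eq:sep}
\Xi_i=K\Lambda_{c_i}(f)+\upsilon_i\Delta_i(1+o_P(1)),\qquad
\Delta_i=t\sqrt K\,\frac{\Lambda_{c_i}(b_{c_i})}{\sqrt{\mathcal I_{c_i}}}.
\end{equation}
Let $h_i=\sqrt{KT\,Q_{c_i}(f)\log\log K/\pi}$. Since $2\log n=(1-\eta+o(1))\log\log K$, \eqref{eq:eff} gives $\Delta_i\ge(1-\varepsilon/2)h_i$ for large $K$, provided $\eta$ was chosen small enough.

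The empirical distribution of the $\mu_g$ converges weakly to $\nu$ in probability, so $f_\beta\to f$ locally uniformly in probability. Also $|\hat S(c_i)|/K-P_{c_i}(f)\to0$ in probability, by Chebyshev's inequality and a union bound. Thus $|\hat S(c_i)|\,h^\ast(c_i,\beta)/\sigma=h_i(1+o_P(1))$.

The affine map from $\theta(c_i)$ to $\Xi_i$ is observed. Apply it to $\mathcal C_K(c_i)$, and estimate $\upsilon_i$ by the sign of the midpoint of the image minus $K\Lambda_{c_i}(f)$. Call the band narrow if $|\mathcal C_K(c_i)|<2(1-\varepsilon)h^\ast(c_i,\beta)$ for all $i$. If the band covers and is narrow, each midpoint is within $(1-\varepsilon+o_P(1))h_i$ of $\Xi_i$. By \eqref{eq:sep} every sign is then correct, outside an event of vanishing probability.

By Step~3, the prior probability that the band both covers and is narrow tends to zero. The coverage requirement also holds after averaging over the prior, so the band is narrow with probability at most $\alpha+o(1)$. With prior probability tending to one, the empirical distribution lies in $\mathcal O$ and $P_{\underline c}(f_\beta)\ge P_{\underline c}(f)/2$. Some $\beta^K$ with these two properties therefore makes the band narrow with probability at most $\alpha+o(1)$, as claimed.
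\end{proof}

\end{document}
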